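# Recovering the density of states from parallel tempering swaps: an inversion formula and a critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the exact acceptance probabilities for parallel tempering swaps determine the density of states, up to normalization and the origin of energy. This holds for every canonical system with energy bounded below and finite configuration integrals. A dispersion formula expresses the heat capacity through these probabilities, and implies that they depend only on the temperature ratio if and only if the heat capacity is constant. We then ask whether the mean fluctuation $M(\beta)$, which governs swaps between nearby temperatures, is sufficient by itself. It is sufficient, in any dimension, among systems with an isolated ground level and among confining potentials that are analytic near their minima. Among confining $C^k$ potentials with nondegenerate minima, $3\le k<\infty$, it is sufficient if and only if the dimension is at most four. Finally, we construct log-periodic densities of states for which $M$ is constant and the heat capacity is not.

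## I. Introduction

Parallel tempering [1,2] couples Markov chains that sample Boltzmann distributions at different temperatures. Its temperature schedule is usually tuned by means of the equilibrium swap acceptance probabilities $Ac(\beta,\beta')$. Kofke [3] and Predescu, Predescu, and Ciobanu [4] computed these for systems of constant heat capacity. They then depend only on $R=\beta'/\beta\geq1$, so a geometric schedule makes them equal. For general systems, Ref. 4 proves that

$$
Ac(\beta,\beta')=1-\frac{R-1}{R+1}M(\bar\beta)+O(|R-1|^3),\qquad M(\beta)=\beta\langle|U'-U|\rangle_\beta .\tag{1}
$$

Here $\bar\beta=(\beta+\beta')/2$, and $U,U'$ are independent potential energies at the indicated inverse temperature. The empirical law of Ref. 4 treats $M$ and the potential heat capacity $C_V$ as carrying nearly the same information. The function $M/(2\beta)$ has since become central to the theory of non-reversible tempering, as the local communication barrier of Syed *et al.* [5].

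These works, like the studies of optimal spacing [6] and of spectral gaps [7], start from the system and deduce properties of the algorithm. In this article we take the opposite direction. *Do the swap probabilities determine the density of states, and does $M$ alone determine it?*

The closest earlier results we know are characterizations of exponential families. The variance determines such a family [8]. Letac, Mattner, and Piccioni [9] and Piccioni, Kołodziejek, and Letac [10] characterize the normal and gamma families by the behavior of one quantile, which leads to a linear convolution equation. Prescribing $M$ leads to a quadratic equation, and we allow a general function $M$. We have found no earlier treatment of either question.

In Section II, we answer the first question by an explicit formula. In Section III, we prove that $M$ determines the density of states within three classes of systems. One of them consists of $C^3$ potentials with nondegenerate minima in dimension $d\le4$. In Section IV, we show that this bound on the dimension is sharp, even for convex, rotationally symmetric potentials. We also show that, without regularity assumptions, a constant $M$ does not force a constant heat capacity. Two appendices contain the supporting computations.

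## II. The inversion formula

By a *system* we mean a positive measure $\Omega$ on $[0,\infty)$, the density of states. We assume that its support contains $0$ and that

$$Q(\beta)=\int e^{-\beta u}\,\Omega(du)<\infty\qquad\text{for all }\beta>0 .$$

Proportional measures are called *equivalent*. A hat denotes the Laplace transform, so $Q=\hat\Omega$.

The functions $M$ and $C_V=\beta^2(\ln Q)''$ are real analytic, and $\beta^{-1}\ln Q\to0$ as $\beta\to\infty$. Hence $C_V$ on an interval determines the system up to equivalence. In particular, $C_V\equiv a>0$ exactly when $\Omega\propto u^{a-1}du$, which for $a=d/2$ is the harmonic oscillator.

Fix $\bar\beta$ and put

$$A(t)=\langle e^{-t|U'-U|}\rangle_{\bar\beta},\qquad r(t)=1-Ac(\bar\beta-t,\bar\beta+t)\quad(0\le t<\bar\beta).$$

The function $A$ is holomorphic for $\operatorname{Re}t>-\bar\beta$. Averaging the acceptance rule $\min\{1,e^{2t(U'-U)}\}$ over the two Boltzmann distributions gives, as in Ref. 4,

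$$
\frac{Q(\bar\beta-t)Q(\bar\beta+t)}{Q(\bar\beta)^2}=\frac{A(t)+A(-t)}2,\qquad r(t)=\frac{A(-t)-A(t)}{A(-t)+A(t)} .\tag{2}
$$

Thus $r$ continues meromorphically to the strip $|\operatorname{Re}t|<\bar\beta$.

On the imaginary axis, $r$ records only the phase of $A$. The phase is enough because of the positivity

$$\operatorname{Re}A(is)=\langle\cos s(U'-U)\rangle_{\bar\beta}=|Q(\bar\beta+is)|^2/Q(\bar\beta)^2\ge0,$$

where equality holds at most on a discrete set. Since $A$ is bounded in the right half-plane, Poisson's formula gives $\operatorname{Re}A>0$ there. Therefore $\ln A$ is holomorphic there, with $|\operatorname{Im}\ln A|<\pi/2$. Off the discrete set, the boundary value of $-\operatorname{Im}\ln A$ is

$$\vartheta(s)=\arctan[-i\,r(is)].\tag{3}$$

We can now argue as in Bode's gain–phase relation [11]. Poisson's formula reads

$$\operatorname{Im}\ln A(t+iy)=-\frac1\pi\int_{-\infty}^\infty\frac{t\,\vartheta(s)\,ds}{t^2+(y-s)^2}.$$

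As $\vartheta$ is odd, the Cauchy–Riemann equations give $(\ln A)'(t)=-\frac4\pi\int_0^\infty ts\,\vartheta(s)(t^2+s^2)^{-2}ds$. Put $g(\beta)=M(\beta)/\beta$. Near the origin,

$$\ln A(t)=-gt+\left(C_V/\bar\beta^2-g^2/2\right)t^2+O(t^3),$$

so $\vartheta(s)=gs+O(s^3)$. We may therefore integrate from $t=0$, which yields

$$\ln A(t)=-\frac2\pi\int_0^\infty\frac{t^2\,\vartheta(s)}{s(t^2+s^2)}\,ds .\tag{4}$$

Add $gt=\frac2\pi\int_0^\infty gt^2(t^2+s^2)^{-1}ds$ to both sides, divide by $t^2$, and let $t\to0$. Dominated convergence proves the following.

**Theorem 1 (Inversion formula).** *For every system and every $\bar\beta>0$, the values $Ac(\bar\beta-t,\bar\beta+t)$ for small $t>0$ determine $Q(\bar\beta-t)Q(\bar\beta+t)/Q(\bar\beta)^2$ for all $|t|<\bar\beta$, through Eqs. (2)–(4). Moreover, $M(\bar\beta)=\bar\beta\,r'(0)$ and*

$$
C_V(\bar\beta)=\frac{M(\bar\beta)^2}2+\frac{2\bar\beta^2}\pi\int_0^\infty\frac{s\,r'(0)-\arctan[-i\,r(is)]}{s^3}\,ds .\tag{5}
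$$

The integral measures exactly the defect in the inequality $M^2\le2C_V$ of Ref. 4. For the two-dimensional oscillator, $r(t)=t/\bar\beta$, and Eq. (5) gives $C_V=\frac12+\frac12=1$, as it should.

**Corollary.** *(a) Two systems with the same $Ac(\bar\beta-t,\bar\beta+t)$ for small $t>0$, at two different values of $\bar\beta$, are equivalent. (b) For $\beta,\beta'$ in an open interval, $Ac(\beta,\beta')$ depends only on $\beta'/\beta$ if and only if $C_V$ is constant.*

*Proof.* (a) Let the two values be $\beta_1<\beta_2$, and put $h=(\ln Q_1-\ln Q_2)''$. Theorem 1 gives $h(2\beta_j-\beta)=-h(\beta)$ for $0<\beta<2\beta_j$. By analyticity, $h$ has period $2(\beta_2-\beta_1)$. Each $(\ln Q_i)''$ is nonnegative and integrable on $[1,\infty)$, so $h=0$.

(b) If $Ac$ depends only on the ratio, then $r(\bar\beta t)$ is independent of $\bar\beta$, and so is the right side of Eq. (5). The converse follows by scaling. $\square$

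One value of $\bar\beta$ is not enough in (a). For example, interchanging the two Boltzmann weights of a two-level system at $\bar\beta$ leaves $A$ unchanged.

## III. Systems determined by the mean fluctuation

We call a continuous potential $V:\mathbb R^d\to[0,\infty]$ *confining* if its minimum is $0$, its configuration integrals are finite, and $\{V\le u_0\}$ is compact for some $u_0>0$. A confining potential is *analytic* if it is real analytic near $\{V=0\}$. It is *$C^k$ Morse* if it is $C^k$ near each zero and has a positive definite Hessian there.

**Theorem 2.** *Suppose that two systems have the same $M(\beta)$ on an interval. They are equivalent in each of the following cases:*

1. *for both, $0$ is an isolated point of the support, as for finite spin systems;*
2. *both come from analytic confining potentials;*
3. *both come from $C^3$ Morse potentials on $\mathbb R^d$, with $d\le4$.*

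The proof occupies the rest of this section. Let $G(\Omega_1,\Omega_2)$ be the image of $|u-v|\,\Omega_1(du)\Omega_2(dv)$ under $(u,v)\mapsto u+v$. The definition of $M$ becomes

$$\hat G(\Omega,\Omega)=gQ^2 .\tag{6}$$

Let $I^p$ denote convolution with $u^{p-1}/\Gamma(p)$. For independent standard gamma variables of shapes $p$ and $q$, put $m(p,q)=\mathbb E|\Gamma_p-\Gamma_q'|$. The value of $M$ for $\Omega=u^{a-1}$ is [4]

$$m(a):=m(a,a)=\frac{2\,\Gamma(a+1/2)}{\sqrt\pi\,\Gamma(a)},\qquad m'(a)>0.\tag{7}$$

By analyticity, the two systems have the same $M$ for all $\beta$. With $\Delta=\Omega_1-\Omega_2$ and $\Sigma=\Omega_1+\Omega_2$, Eq. (6) gives

$$\hat G(\Delta,\Sigma)=g\,\hat\Delta\,\hat\Sigma .\tag{8}$$

### A. Reduction to low energies

**Proposition 1.** *If two systems have the same $M$ and coincide on $[0,u_0)$ for some $u_0>0$, they coincide everywhere.*

*Proof.* Insert $|u-v|=u-v+2(v-u)_+$ in Eq. (8). For $y=\hat\Delta/\hat\Sigma$, we obtain

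$$y'+gy=\frac2{\hat\Sigma^2}\iint(v-u)_+e^{-\beta(u+v)}\Delta(du)\Sigma(dv).$$

Only $v\ge u\ge u_0$ contributes, so the double integral is $O(e^{-2u_0\beta})$. Since $0$ lies in the supports, $\hat\Sigma=e^{o(\beta)}$ and $0\le g\le2\langle U\rangle_\beta\to0$.

Consequently, $y\exp\int_1^\beta g$ tends to zero, and its derivative is $O(e^{-c\beta})$ for every $c<2u_0$. Integrating from infinity gives $\hat\Delta=O(e^{-c\beta})$ for every such $c$.

By the Phragmén–Lindelöf principle, applied in two quadrants, $e^{c\beta}\hat\Delta$ is bounded for $\operatorname{Re}\beta\ge1$. The Paley–Wiener theorem then shows that $\Delta$ vanishes on $[0,c)$. Thus the systems coincide on $[0,2u_0)$, and we iterate. $\square$

Case 1 follows after normalizing the two ground levels to have equal weight.

### B. Analytic potentials

Comte, Lion, and Rolin [12] proved that the volumes in a bounded, globally subanalytic family of sets are polynomials in globally subanalytic functions of the parameters and their logarithms. In one variable, subanalytic functions have convergent Puiseux expansions. Hence, for small $u$, the volume of $\{V\le u\}$ is a polynomial in $\ln u$ whose coefficients are convergent Puiseux series. It tends to zero with $u$, because the zero set of $V$ is null.

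It follows that any linear combination of $\Omega_1$ and $\Omega_2$ either vanishes near $0$ or has a density asymptotic to $cu^{p-1}|\ln u|^n$, with $c\ne0$ and $p>0$. We call $p$ its exponent. For two such measures $f_1,f_2$, with exponents $p,q$, rescaling and dominated convergence give

$$\beta\,\hat G(f_1,f_2)/(\hat f_1\hat f_2)\to m(p,q)\qquad(\beta\to\infty).\tag{9}$$

By Eq. (7), $\Omega_1$ and $\Omega_2$ have the same exponent $a$. For suitable nonzero polynomials $P_i$ and some $\varepsilon>0$, their densities near $0$ are

$$P_i(-\partial_p)\left[u^{p-1}/\Gamma(p)\right]_{p=a}+O(u^{a-1+2\varepsilon}).$$

Put $\ell=\ln\beta$ and $h_i=P_i'/P_i$. Then $Q_i=\beta^{-a}[P_i(\ell)+O(\beta^{-2\varepsilon})]$, and Leibniz's rule yields

$$M(\beta)=m(a)-m'(a)h_i(\ell)+\sum_{j+l\ge2}c_{jl}\frac{P_i^{(j)}(\ell)P_i^{(l)}(\ell)}{P_i(\ell)^2}+O(\beta^{-\varepsilon}).$$

The $c_{jl}$ are the Taylor coefficients of $m(a-x,a-y)$, so they do not depend on $i$. The two rational functions of $\ell$ on the right must therefore be equal.

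Suppose that $h_1-h_2\sim c\ell^{-n}$ with $c\neq0$. We have $h_i=O(1/\ell)$ and $P_i^{(j)}/P_i=(\partial_\ell+h_i)^j1$, so the two sums differ by $O(\ell^{-n-1})$. This contradicts $m'(a)>0$. Thus $h_1=h_2$, and after normalization $P_1=P_2$.

If $\Delta$ does not vanish near $0$, it now has an exponent $p>a$. Eqs. (8) and (9) then give $m(p,a)=m(a)$. However, $W=\Gamma_a-\Gamma_a'$ has $0$ as its unique median, so

$$m(p,a)=\mathbb E|W+\Gamma''_{p-a}|>\mathbb E|W|=m(a).$$

Hence $\Delta$ vanishes near $0$, and Proposition 1 settles case 2.

### C. Morse potentials in at most four dimensions

Let $a=d/2\le2$. We first write the low-energy density of states as a signed superposition of shifted harmonic ones.

Along a ray issuing from a minimum, $V=h\rho^2[1+e(\rho)]$, where $\rho$ is the distance and $h>0$. Here $(\rho\partial_\rho)^je=O(\rho)$ for $j\le3$, uniformly in the direction. We invert this relation, integrate $\rho^d/d$ over directions, and sum over the finitely many minima. The result is

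$$\Omega[0,u]=cu^a+E(u),\qquad E^{(j)}=O(u^{a+1/2-j})\quad(j\le3).$$

The function $F=I^{2-a}E'$ satisfies $F^{(j)}=O(u^{3/2-j})$ for $j\le2$, as one sees by rescaling its defining integral to $[0,1]$. Thus $F=I^2F''$ and $E'=I^aF''$. After normalization, on a small interval $[0,u_0)$,

$$\Omega_i=I^a\nu_i,\qquad\nu_i=\delta_0+q_i,\qquad q_i\in L^1(0,u_0).$$

The next statement is proved in Appendix A.

**Proposition 2.** *For $0<a\le2$, there is a finite signed measure $\eta$ on $[0,\infty)$ such that*

$$\mathbb E|x+\Gamma_a-\Gamma_a'|=m(a)+x\,\hat\eta(x),\qquad x\ge0.\tag{10}$$

*The image $\tilde\eta$ of $\eta(dt)/(1+t)$ under $t\mapsto\ln(1+t)$ has a convolution inverse among the finite signed measures on $[0,\infty)$.*

Let $K(\nu,\nu')$ be the image of $|x-y|\,\nu(dx)\nu'(dy)\eta(dt)$ under $(x,y,t)\mapsto x+y+t|x-y|$. Comparing Laplace transforms by means of Eq. (10), we find

$$G(I^a\nu,I^a\nu)=I^{2a}\left[K(\nu,\nu)+m(a)\,I(\nu*\nu)\right].$$

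Equality of the functions $M$ means that $G(\Omega_1,\Omega_1)*\Omega_2^{*2}=G(\Omega_2,\Omega_2)*\Omega_1^{*2}$. On $[0,u_0)$, this identity involves only the restrictions of the $\Omega_i$ to that interval. The terms containing $m(a)$ cancel, and $I^{4a}$ is injective. With $K_i=K(\nu_i,\nu_i)$, we are left with

$$(K_1-K_2)*\nu_2^{*2}=K_2*(\nu_1^{*2}-\nu_2^{*2})\quad\text{on }[0,u_0).\tag{11}$$

Let $\|\cdot\|$ be the total variation on $[0,u_0)$, and put $\|\kappa\|_*=\|u^{-1}\kappa\|$. Since $|x-y|\le x+y$,

$$\|K(\nu,\nu')\|_*\le C\|\nu\|\,\|\nu'\|,\qquad\|\kappa*\nu\|_*\le\|\kappa\|_*\|\nu\|.$$

Here and below, the constants do not depend on $u_0$. Put $q=q_1-q_2$ and $\varepsilon=\max_i\|q_i\|\le1$. Because $K(\delta_0,\delta_0)=0$, we have $\|K_2\|_*\le C\varepsilon$. Also, $K_1-K_2=2K(\delta_0,q)+K(q_1+q_2,q)$. Eq. (11) therefore implies

$$\|K(\delta_0,q)\|_*\le C\varepsilon\|q\|.$$

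In the variable $\ln u$, the measure $u^{-1}K(\delta_0,q)$ is the convolution of $q$ with $\tilde\eta$. The inverse of $\tilde\eta$ is supported in $[0,\infty)$, so $\|q\|\le C\|K(\delta_0,q)\|_*$. As $u_0\to0$, we have $\varepsilon\to0$, and the two inequalities force $q=0$ near the origin. Proposition 1 completes the proof of Theorem 2. $\square$

In cases 2 and 3, the argument also applies when the second system is the pure power with the same exponent as the first. For such potentials, then, $M$ is constant only if $C_V$ is constant.

## IV. Systems not determined by the mean fluctuation

### A. An equation for the density of states

Let $f$ be locally absolutely continuous on $\mathbb R$ and supported in $[0,\infty)$. For a test function $\varphi$,

$$\partial_u\partial_v\left[|u-v|\varphi(u+v)\right]=|u-v|\varphi''(u+v)-2\delta(u-v)\varphi(u+v).$$

It follows that $\partial_s^2G(f,f)=f(s/2)^2+G(f',f')$.

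Suppose that both $\Omega$ and its derivative $\Omega'$ are of this kind. For a density that behaves like $u^{d/2-1}$, this requires $d>4$. We apply the identity twice and define

$$
\begin{aligned}
\mathcal F(\Omega,\mu)&=\partial_s^4G(\Omega,\Omega)-\partial_s^3(\mu*\Omega*\Omega)\\
&=\tfrac12(\Omega\Omega'')(s/2)+\tfrac32\Omega'(s/2)^2+G(\Omega'',\Omega'')-\mu*\Omega'*\Omega'',
\end{aligned}\tag{12}
$$

where $\mu$ is a finite signed measure. By Eq. (6), $\mathcal F(\Omega,\mu)=0$ exactly when $M=\hat\mu$.

We take $\Omega''$ as the unknown. The derivative of $\mathcal F$ in the direction $\Omega''\mapsto\Omega''+\phi$ is

$$L\phi(s)=\tfrac12\Omega(s/2)\phi(s/2)+\int_0^s\mathcal K(s,v)\phi(v)\,dv,\tag{13}$$

$$\mathcal K(s,v)=\mathbf 1_{v<s/2}\left[\tfrac12(\tfrac s2-v)\,\Omega''(\tfrac s2)+3\Omega'(\tfrac s2)\right]+2|2v-s|\,\Omega''(s-v)-2(\mu*\Omega')(s-v).$$

For $\Omega=u^{\alpha-1}$ with $\alpha>2$, and $\mu=m(\alpha)\delta_0$, we define the symbol $\sigma_\alpha$ by

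$$L[u^{\alpha-3+z}](2u)=\tfrac12\,\sigma_\alpha(z)\,u^{2\alpha-4+z},\qquad\operatorname{Re}z>2-\alpha .$$

The first line of Eq. (12) gives

$$\sigma_\alpha(z)=2^{2\alpha+z-2}\,\Pi(z)\int_0^1\left[(2\alpha+z)|2\theta-1|-m(\alpha)\right]\theta^{\alpha-1+z}(1-\theta)^{\alpha-1}d\theta,$$

$$\Pi(z)=\frac{(2\alpha+z-1)(2\alpha+z-2)(2\alpha+z-3)}{(\alpha+z-1)(\alpha+z-2)} .$$

Writing $|2\theta-1|=2\theta-1+2(1-2\theta)_+$, we obtain

$$\sigma_\alpha=\Pi J\,(1+\zeta_\alpha),\qquad\zeta_\alpha(z)=\frac{2^{2\alpha+z-2}\,[z-m(\alpha)]\,B(\alpha+z,\alpha)}{J(z)},\tag{14}$$

where $B$ is the beta function and $J(z)=(2\alpha+z)\int_0^1(1-t)(2-t)^{\alpha-1}t^{\alpha-1+z}dt$. Three integrations by parts and Stirling's formula show that

$$\Pi J=1+O(|z|^{-1}),\qquad\zeta_\alpha(z)=4^{\alpha-1}\Gamma(\alpha)\,2^zz^{2-\alpha}\left[1+O(|z|^{-1})\right],\tag{15}$$

uniformly for $2\le\alpha\le3$ and $|\operatorname{Re}z|\le1$.

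If $\sigma_\alpha$ has no zero on the line $\operatorname{Re}z=\gamma$, let $\operatorname{wind}(\alpha,\gamma)$ be the winding number of $\sigma_\alpha(\gamma+i\omega)$ as $\omega$ increases over $\mathbb R$. For each $\alpha$, this excludes only countably many $\gamma$. The following statement is proved in Appendix B.

**Proposition 3.** *As $b\downarrow2$, $\operatorname{wind}(b,-\epsilon)\to+\infty$, uniformly over those $\epsilon\in(0,b-2)$ for which it is defined.*

### B. Families with the same mean fluctuation in five or more dimensions

**Theorem 3.** *Let $d\ge5$, $k\ge3$, and $n\ge1$ be integers. There is an $n$-parameter family of strictly convex, rotationally symmetric, $C^k$ Morse potentials on $\mathbb R^d$ that have the same $M(\beta)$ for every $\beta>0$, and pairwise different heat capacity curves.*

The construction uses a reference system whose heat capacity is $d/2$ at low temperatures and slightly more than $2$ at high temperatures. The mismatch gives $L$ a large positive index. Reading an index from the two ends of a weighted space is a familiar device for elliptic operators [13].

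*Proof.* Put $a=d/2$, and fix $\gamma>k$ such that $\operatorname{wind}(a,\gamma)$ is defined. By Proposition 3, we can choose $2<b<\min(a,3)$ and $0<\epsilon<b-2$ with

$$\operatorname{wind}(b,-\epsilon)-\operatorname{wind}(a,\gamma)\ge n.\tag{16}$$

*Step 1: the reference system.* Let $c=a-b$, and let $\Omega_0$ be the positive density with transform $Q_0=\beta^{-b}(1+\beta)^{-c}$. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos sx)s^{-2}ds$ gives

$$M_0(\beta)=\frac2\pi\int_0^\infty\frac{1-(1+s^2)^{-b}(1+y^2s^2)^{-c}}{s^2}\,ds,\qquad y=\frac\beta{1+\beta}.$$

Rotating the path to $\arg s=-\frac12\arg y$ continues $M_0$ to the sector $|\arg\beta|\le3\pi/4$. In this sector, $M_0=m(a)+O(|\beta|^{-1})$ at infinity and $M_0=m(b)+O(|\beta|^2)$ at zero.

The transforms we need are holomorphic in this sector, and are inverted by

$$F(u)=\frac1{2\pi iu}\int e^\xi\,\hat F(\xi/u)\,d\xi$$

along the boundary of $\{|\xi|\ge1,\ |\arg\xi|\le3\pi/4\}$. Applying $\mathcal D=u\,d/du$ any number of times only inserts a polynomial in $\xi$. We draw two conclusions.

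First, if $\hat F\sim C\beta^{-p}$ at infinity (or at zero), then $F=u^{p-1}[C/\Gamma(p)+o(1)]$ at zero (respectively, at infinity). The $o(1)$ term is preserved by every $\mathcal D^j$. This applies to $\Omega_0$, $\Omega_0'$, and $\Omega_0''$.

Second, if $\hat F=O(\min\{|\beta|,|\beta|^{-1}\})$, then $\mathcal D^jF=O(\min\{1,u^{-2}\})$ for all $j$. Apply this to $M_0-m(a)-[m(b)-m(a)]/(1+\beta)$. We find that $M_0=\hat\mu_0$, where $\mu_0=m(a)\delta_0+F_0$ and every $\mathcal D^jF_0$ is integrable. The first conclusion also applies to $\mu_0*\Omega_0'$, whose transform is $\beta M_0Q_0$.

*Step 2: function spaces.* Put $w_{p,q}(u)=u^p(1+u)^{q-p}$. Let $X(p,q)$ be the space of functions $w_{p,q}(u)\psi(\ln u)$ with $\psi\in C_0^k(\mathbb R)$, and give it the norm of $\psi$. Here $C_0^k$ means that the derivatives of order at most $k$ are continuous and vanish at infinity. Define $\tilde X(p,q)$ likewise, with bounded derivatives. For $0<\theta<1$,

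$$w_{p,q}(s\theta)\le\theta^{\min(p,q)}\,w_{p,q}(s).\tag{17}$$

Multiplication, convolution, and $G$ map $\tilde X(p,q)\times X(p',q')$ boundedly into $X(p+p'+j,\,q+q'+j)$, with $j=0,1,2$ respectively. For the last two operations, all four exponents must exceed $-1$. This follows from the substitution $v=s\theta$, Eq. (17), and dominated convergence. Set

$$X=X(a-3+\gamma,\,b-3-\epsilon),\qquad Y=X(2a-4+\gamma,\,2b-4-\epsilon).$$

The weight of $Y$ is increasing, and $\mathcal D(F*f)=\mathcal DF*f+F*\mathcal Df+F*f$. Hence convolution with $F$ is bounded on $Y$ whenever every $\mathcal D^jF$ is integrable. Since $\mathcal F(\Omega_0,\mu_0)=0$ and $X\subset\tilde X(a-3,b-3)$, these rules show that $\phi\mapsto\mathcal F(\Omega_0+I^2\phi,\mu_0)$ is a continuous polynomial map from $X$ to $Y$.

*Step 3: the index.* Let $w$ be the weight of $X$. In Eq. (13), put $\phi=w\psi$, $s=2u$, and $x=\ln u$, and divide by $\frac12\Omega_0(u)w(u)$. The operator $L:X\to Y$ becomes the following operator on $C_0^k(\mathbb R)$:

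$$\psi(x)+\int_0^1\kappa(x,\theta)\,\psi(x+\ln2\theta)\,d\theta,\qquad\kappa=\frac{4u\,\mathcal K(2u,2u\theta)\,w(2u\theta)}{\Omega_0(u)\,w(u)} .$$

By Step 1 and Eq. (17), $|\partial_x^j\kappa|\le C_j\,\theta^{b-3-\epsilon}(1-\theta)^{b-3}$ for every $j$, and this bound is integrable.

As $x\to-\infty$ and $x\to+\infty$, $\kappa$ converges to the kernels of the pure powers with $\alpha=a$ and $\alpha=b$, respectively. Its $x$-derivatives converge to zero. By dominated convergence, these limits hold in $L^1(d\theta)$. The limiting operators multiply $e^{i\omega x}$ by $\sigma_a(\gamma+i\omega)$ and $\sigma_b(-\epsilon+i\omega)$. Proposition 4 of Appendix B and Eq. (16) show that $L$ is Fredholm, with index at least $n$.

*Step 4: the family.* Compactly supported smooth functions are dense in $Y$. We may therefore choose $\chi_1,\dots,\chi_l\in C_c^\infty(0,\infty)$ that form a basis of a complement to the range of $L$. For an integer $N\geq2a$, define $F_j$ by

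$$\hat F_j=\frac{\hat\chi_j}{\beta^3Q_0^2}=\left[(1+\beta)^N\hat\chi_j\right]\left[\beta^{2b-3}(1+\beta)^{2c-N}\right].$$

The first factor is the transform of a function in $C_c^\infty(0,\infty)$, and the second is $O(\min\{|\beta|,|\beta|^{-1}\})$. Hence every $\mathcal D^iF_j$ is integrable. Moreover, $F_j*\Omega_0'*\Omega_0''=\chi_j\in Y$.

Consequently,

$$(\phi,\tau)\mapsto\mathcal F\Big(\Omega_0+I^2\phi,\ \mu_0+\sum_j\tau_jF_j\Big)$$

is a continuous polynomial map $X\times\mathbb R^l\to Y$. Its derivative at the origin, $L\phi-\sum\tau_j\chi_j$, is onto. By the implicit function theorem, its zero set near the origin is a smooth manifold of dimension $l+\operatorname{ind}L\ge l+n$.

On a small piece of this manifold, choose a point where the projection to $\tau\in\mathbb R^l$ has maximal rank. By the constant rank theorem, the fiber through that point contains an $n$-dimensional submanifold.

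The corresponding densities $\Omega=\Omega_0+I^2\phi$ are positive, since $|I^2\phi|\le C\|\phi\|\,\Omega_0$. They share $\mu$, so they share $M$. They are distinct and all asymptotic to $\Omega_0$ at zero. Thus they are pairwise inequivalent, and their heat capacity curves differ.

*Step 5: the potentials.* Let $\rho(u)$ be the radius of the $d$-dimensional ball of volume $\Omega[0,u]$. The potential $V(\mathbf x)=\rho^{-1}(|\mathbf x|)$ has density of states $\Omega$.

For $\Omega_0$, the function $\rho_0^2$ is analytic at $0$, with positive derivative. In general, $\rho^2=\rho_0^2(1+e)$, with $\mathcal D^je=O(u^\gamma)$ for $j\le k$. Since $\gamma>k$, the function $\rho^2$ is a $C^k$ diffeomorphism of $[0,\infty)$. Hence $V$ is a $C^k$ function of $|\mathbf x|^2$, with a nondegenerate minimum.

To prove convexity, put $p(u)=u\,\Omega(u)/\Omega[0,u]$. Then

$$d\,u^2\rho''/\rho=p^2/d-p+up'.$$

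For $\Omega_0$, the quantity $a-p(u)$ is the mean of the density proportional to $(u-y)_+^b\,y^{c-1}e^{-y}$. These densities have increasing likelihood ratios as $u$ grows, so $p$ decreases from $a$ to $b$. The right side above is therefore at most $-b/2$. The perturbation changes it by $O(\|\phi\|)$, uniformly in $u$. Thus $\rho$ is strictly concave, and $V$ is strictly convex. $\square$

### C. Constant mean fluctuation with a varying heat capacity

**Theorem 4.** *There are systems $\Omega(u)=u^{\alpha-1}h(\ln u)$, with $\alpha>2$ arbitrarily close to $2$ and $h$ positive, periodic, and $C^2$, for which $M$ is constant and $C_V$ is a nonconstant periodic function of $\ln\beta$.*

By Eq. (1), a geometric schedule equalizes the acceptance probabilities of these systems up to $O(|R-1|^3)$. Log-periodic heat capacities are well known for self-similar spectra [14]. The point here is that the oscillation cancels exactly in $M$. We use the Lyapunov–Schmidt method for a Hopf bifurcation.

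*Proof.* Let $\omega_*$ be a large odd multiple of $\pi/\ln2$. Choose $\alpha_*\in(2,3)$ with $4^{\alpha_*-1}\Gamma(\alpha_*)=\omega_*^{\alpha_*-2}$. Then $\alpha_*-2$ is of exact order $1/\ln\omega_*$. On the rectangle $|\omega-\omega_*|\le1$, $|\alpha-\alpha_*|\le\omega_*^{-1/2}$, Eq. (15) gives

$$
\begin{aligned}
\ln|\zeta_\alpha(i\omega)|&=-(\alpha-\alpha_*)\left[\ln\omega_*+O(1)\right]+O(1/\omega_*),\\
\arg[-\zeta_\alpha(i\omega)]&=(\omega-\omega_*)\ln2+o(1).
\end{aligned}\tag{18}
$$

For all integers $|j|\ge2$, it also gives

$$\ln|\zeta_\alpha(ij\omega)|\le-(\alpha-2)\ln2+O(\omega_*^{-1/2}\ln\omega_*)<0 .$$

Fix $\omega_*$ large. Then $\sigma_\alpha(ij\omega)\ne0$ for $|j|\geq2$, and each function in Eq. (18) has strictly opposite signs on one pair of opposite sides of the rectangle.

We look for a solution with $\Omega=I^2\Omega''$ and

$$\Omega''=(\alpha-1)(\alpha-2)u^{\alpha-3}\left[1+\psi(\omega\ln u)\right],\qquad\mu=[m(\alpha)+\tau]\,\delta_0,$$

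where $\psi$ is real, continuous, and $2\pi$-periodic. Evaluate Eq. (12) at $s=2u$ and divide by $\frac12(\alpha-1)(\alpha-2)u^{2\alpha-4}$. We obtain an equation for periodic functions of $x=\omega\ln u$:

$$T\psi-c_\alpha\tau+\mathcal N(\psi,\tau)=0,\qquad c_\alpha>0.$$

Here $Te^{ijx}=\sigma_\alpha(ij\omega)e^{ijx}$. The operator $T$ is the identity plus convolution with an integrable kernel that depends continuously on $(\alpha,\omega)$. The remainder $\mathcal N$ consists of quadratic and cubic terms. These are jointly continuous in all the variables, and their norms are bounded on the rectangle.

Write $\psi=\varepsilon\cos x+\chi$, where $\chi$ has no Fourier modes $0,\pm1$. By the Fredholm alternative, $(\chi,\tau)\mapsto T\chi-c_\alpha\tau$ is an isomorphism onto the functions without modes $\pm1$. Its inverse is bounded uniformly on the rectangle. For small $\varepsilon$, the contraction principle solves all modes of the equation except $\pm1$. The solution $(\chi,\tau)$ is $O(\varepsilon^2)$ and continuous in $(\alpha,\omega)$.

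The remaining equation is $\sigma_\alpha(i\omega)+O(\varepsilon)=0$. By Eq. (14), it takes the form $\ln[-\zeta_\alpha(i\omega)]=O(\varepsilon)$, with a continuous right side. The Poincaré–Miranda theorem and the sign conditions from Eq. (18) give a solution in the rectangle for every small $\varepsilon>0$.

The resulting density has the stated form, and $M\equiv m(\alpha)+\tau$. Its heat capacity is periodic in $\ln\beta$. It is not constant, because $\Omega$ is not a pure power. $\square$

## V. Summary and conclusions

The exact swap probabilities determine the density of states, and Eq. (5) recovers the heat capacity from them. In particular, dependence on the temperature ratio alone, as in the incomplete beta function law with fixed parameter, characterizes systems of constant heat capacity.

The leading coefficient $M$ carries the same information among systems with an isolated ground level and among analytic confining potentials. Among $C^k$ Morse potentials with $3\le k<\infty$, Theorems 2 and 3 show that it does so precisely when $d\le4$. We have not decided the case of $C^\infty$ Morse potentials in dimension $d\ge5$.

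All of these statements concern exact data. Eq. (5) involves an analytic continuation, and we claim no stability under statistical noise. The examples in Section IV are small perturbations. They rule out a general exact relation giving $C_V$ in terms of $M$, but they do not conflict with the numerical accuracy of the empirical law reported in Ref. 4.

## Appendix A: Evaluation of the harmonic kernel

We prove Proposition 2. Write $m=m(a)$ and $W=\Gamma_a-\Gamma_a'$. We claim that Eq. (10) holds with

$$\eta=\delta_0-m\,\mathbf 1_{(0,1)}(t)\,dt+(m-1)\,\pi_a,\tag{A1}$$

where $\pi_a$ is a probability measure on $[1,\infty)$. Since $\mathbb E|x+W|=x+2\,\mathbb E(W-x)_+$, the claim is that

$$2\,\mathbb E(W-x)_+-me^{-x}=(m-1)\,x\,\hat\pi_a(x).\tag{A2}$$

For $a=1$, we have $m=1$ and both sides vanish. For $a=2$, we have $m=3/2$ and $2\,\mathbb E(W-x)_+=(3+x)e^{-x}/2$, so $\pi_2=\delta_1$. In general,

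$$\mathbb E(W-x)_+=\frac1{2\pi i}\int_{\operatorname{Re}t=1/2}\frac{e^{-xt}\,dt}{t^2(1-t^2)^a}.$$

For $a<1$, we wrap the contour around $[1,\infty)$ and subtract $e^{-x}$ times the value at $x=0$. The left side of Eq. (A2) becomes

$$\frac{2\sin\pi a}\pi\int_1^\infty\frac{e^{-xt}-e^{-x}}{t^2(t^2-1)^a}\,dt .$$

By analyticity in $a$, this expression remains valid for $0<a<2$. Now insert $e^{-xt}-e^{-x}=-x\int_1^te^{-xv}dv$. The expression becomes $x$ times the Laplace transform of an integrable function of constant sign on $[1,\infty)$. Differentiating the left side of Eq. (A2) at $x=0$ shows that the mass of this function is $m-1$. This proves Eq. (A1).

The Laplace transform of $\tilde\eta$ is therefore

$$\lambda(z)=1-m\int_0^{\ln2}e^{-zy}dy+(m-1)\int e^{-(1+z)y}\,\tilde\pi(dy),$$

where $\tilde\pi$ is a probability measure on $[\ln2,\infty)$. By Eq. (10),

$$\lambda(0)=\int_0^\infty\left(\mathbb E|x+W|-m\right)\frac{e^{-x}}x\,dx=\lim_{p\downarrow0}\Gamma(p)\left[m(a+p,a)-m\right]=\frac{m'(a)}2 .$$

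If $a\le1$, then $m\le1$. The measure $\tilde\eta-\delta_0$ is then negative, with norm $1-\lambda(0)<1$. A Neumann series gives the inverse.

If $1<a\le2$, then $0<m-1\le\frac12$ and $m\ln2\ge2(m-1)$. The digamma function is concave and increases by $1/a$ between $a$ and $a+1$, so $m'/m\ge1/(2a)$. Also, $m(a)/a$ is decreasing and equals $3/4$ at $a=2$. Hence $\lambda(0)\ge3/16$.

Put $\xi=|\omega|\ln2$. We have $e^{-y}(1-\cos\omega y)\le\min\{1,|\omega|/e\}\le\min\{1,0.54\,\xi\}$ for $y\ge\ln2$. Therefore

$$\operatorname{Re}\lambda(i\omega)\ge\frac3{16}+(m-1)\left[2\left(1-\frac{\sin\xi}\xi\right)-\min\{1,0.54\,\xi\}\right].$$

For $\xi\ge2$, the bracket is nonnegative. For $\xi\le2$, it is at least $4\xi^2/15-0.54\,\xi>-0.274$. Thus $\operatorname{Re}\lambda\geq0.05$ on the imaginary axis and, by Poisson's formula, on the whole right half-plane.

The discrete part of $\tilde\eta$ is $\delta_0$ if $a<2$, and $\delta_0+\frac14\delta_{\ln2}$ if $a=2$. It is invertible in both cases. Dividing by it leaves $\delta_0+f$, with $f\in L^1(0,\infty)$ and $1+\hat f\ne0$ for $\operatorname{Re}z\ge0$. By the theorem of Paley and Wiener on Volterra resolvents [15], such a measure has an inverse of the same form. $\square$

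## Appendix B: Two index computations

We use Krein's theorem [16]. If $\kappa\in L^1(\mathbb R)$ and the symbol $1+\int\kappa(y)e^{-i\omega y}dy$ has no real zero, then $\psi\mapsto\psi+\int_0^\infty\kappa(x-y)\psi(y)\,dy$ is Fredholm on $C_0[0,\infty)$. With this sign convention, its index is the winding number of the symbol as $\omega$ increases.

**Proposition 4.** *Let $x\mapsto\kappa(x,\cdot)\in L^1(\mathbb R)$ be $C^k$, with limits $\kappa_\pm$ at $\pm\infty$, and suppose that its derivatives of orders $1,\dots,k$ tend to zero there. Suppose that the symbols of $\kappa_\pm$ have no real zeros, and let $n_\pm$ be their winding numbers. Then*

$$T\psi(x)=\psi(x)+\int\kappa(x,y)\,\psi(x-y)\,dy$$

*is Fredholm on $C_0^k(\mathbb R)$, with index $n_+-n_-$.*

*Proof.* By the Arzelà–Ascoli theorem, an integral operator is compact on $C_0$ if its kernel is a continuous $L^1$-valued function of $x$ that vanishes at infinity. Conjugation by the isomorphism $(1+\partial_x)^k:C_0^k\to C_0$ therefore changes $T$ by a compact operator. We may thus assume $k=0$.

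Extend $T$ to $C_0(-\infty,0]\oplus C_0[0,\infty)$. This space contains $C_0(\mathbb R)$ with codimension one, and $T$ acts as the identity on the quotient, so the index is unchanged. By the same compactness criterion, the extension is a compact perturbation of the direct sum of the half-line operators with kernels $\kappa_-$ and $\kappa_+$. Their indices are $-n_-$ and $n_+$. $\square$

*Proof of Proposition 3.* By Eq. (15) and Cauchy's estimate, there is an $\omega_0$ such that

$$|\Pi J-1|<\tfrac12,\qquad\operatorname{Re}(\zeta_b'/\zeta_b)\ge\tfrac12,\qquad|\zeta_b|\ge2|z|^{2-b}$$

whenever $2\le b\le3$, $|\operatorname{Re}z|\le\frac12$, and $|\operatorname{Im}z|\ge\omega_0$. We follow the argument of $\sigma_b$ along $z=-\epsilon+i\omega$.

Consider first $|\omega|\le\omega_0$. The function $\sigma_b/\Pi$ is holomorphic for $\operatorname{Re}z>-2$. As $b\downarrow2$, it converges locally uniformly to a function that is not identically zero. On a fixed rectangle containing all the segments in question, it is therefore a polynomial of bounded degree times a function with bounded logarithmic derivative. Each linear factor, including those of $\Pi$, changes the argument by at most $\pi$ along a segment. This range thus contributes a bounded amount.

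For $|\omega|\ge\omega_0$, the factor $\Pi J$ also contributes a bounded amount. The curve $1+\zeta_b$ meets the negative real axis only where $\zeta_b<-1$. Since $\arg\zeta_b$ increases with $\omega$ at rate at least $\frac12$, every such crossing is counterclockwise.

Now fix any $\omega_1>\omega_0$. For $b$ close enough to $2$, we have $|\zeta_b|>1$ throughout $\omega_0\le\omega\le\omega_1$. There are then at least $(\omega_1-\omega_0)/(4\pi)-1$ crossings. Since $\omega_1$ is arbitrary, the winding number tends to $+\infty$. $\square$
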